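# Large Fluctuations and Fixation in Evolutionary Games on Regular Expander Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-strategy anti-coordination and coordination games on a $k$-regular graph with $N$ vertices, at a fixed selection intensity that need not be small. The replacement rates are smooth and positive, and include the Moran, local update and Fermi rules. We assume that $k$ is large and that the nontrivial eigenvalues of the normalized adjacency matrix are small, with thresholds independent of $N$. We prove that the WKB formulas of Assaf and Mobilia for well-mixed populations hold on every such graph, after multiplication by explicit factors $\exp(\kappa N/k+\kappa')$ and up to a quantified error. For anti-coordination games started below the lower of the two barriers, this covers the mean fixation time, both fixation probabilities and the tails of the metastable distribution. For coordination games it covers the fixation probability of a few mutants. For the Moran anti-coordination game on graphs with nontrivial eigenvalues $O(k^{-1/2})$, the error in the logarithm is $O(Nk^{-3/2}\ln k)$. There we obtain the exact pre-exponential factors when $k\gg(N\ln N)^{2/3}$, and the $1/k$ correction to the exponential rates at large fixed degree.

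## I. Introduction & Models

Evolutionary game theory describes populations in which the success of a strategy depends on how common it is. In a finite population the competition ends in *fixation*, when one strategy has replaced the other. If selection opposes this outcome, it requires a large fluctuation, whose rate is exponentially small in the population size $N$.

Assaf and Mobilia [1] used a formal WKB expansion to compute fixation times, fixation probabilities and the metastable distribution of well-mixed $2\times2$ games. Their formulas include pre-exponential factors at finite selection intensity $w$, and refine those of Antal and Scheuring [2]. Rigorous asymptotics have since been found for well-mixed fixation probabilities [3] and for extinction times of birth–death chains [4]. These works rely on the number of individuals of one type being a Markov chain.

That property fails on a general graph. With constant fitnesses, regular graphs still have the well-mixed fixation probability [5]. For games, the general theory concerns weak selection, through pair approximations [6], expansions in $w$ and diffusion limits [7], or voter model perturbations [8]. At finite $w$ there are exact results for special graphs such as cycles [9], while metastability on scale-free networks has been treated by diffusion approximations [10]. The closest rigorous result we know concerns a reversible model, the Ising model on dense random graphs. Its transition time was shown to be within constant factors of the mean-field value [11].

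Here we prove the formulas of [1], with the necessary corrections, on regular expander graphs. We need no weak selection, reversibility or symmetry of the graph.

Consider a $k$-regular graph on $N$ vertices without multiple edges. It has either no loops, or one loop at each vertex, counted once in the degree. Let $P$ be its adjacency matrix divided by $k$, and put
$$E=P-\mathbf 1\mathbf 1^T/N,\qquad t_1=\operatorname{tr}E,\qquad t_2=\operatorname{tr}E^2=N/k-1 .$$
Thus $t_1=-1$ without loops and $t_1=t_2$ with loops. A configuration $\eta$ has $\eta_i=1$ if vertex $i$ plays $\mathsf A$ and $\eta_i=0$ if it plays $\mathsf B$. We write
$$n=\sum_i\eta_i,\quad x=\frac nN,\quad \Phi=x(1-x),\quad \xi=\eta-x\mathbf 1,\quad y=E\xi,\quad Q=\xi\cdot y,\quad q=\frac QN .$$
The frequency of $\mathsf A$ around $i$ is $u_i=x+y_i$. For each pair with $\eta_i=1$ and $\eta_j=0$,
$$j\text{ adopts }\mathsf A\text{ at rate }P_{ij}G_+(u_i,u_j,x,q),\qquad i\text{ adopts }\mathsf B\text{ at rate }P_{ij}G_-(u_i,u_j,x,q).\tag{1}$$
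We assume that $G_\pm(u,u',x,q)$ are smooth and positive on $[0,1]^3\times[-q_0,q_0]$ for some $q_0>0$.

For payoffs $a,b,c,d$, the fitnesses are $f_A(u)=1-w+w[au+b(1-u)]$ and $f_B(u)=1-w+w[cu+d(1-u)]$. The population mean is $\bar f=xf_A(x)+(1-x)f_B(x)+w(a-b-c+d)q$. The frequency-dependent Moran (fMP), linear Moran (LMP), local update (LUP) and Fermi (FP) processes are
$$\begin{aligned}
&\text{fMP:}&&G_+=f_A(u)/\bar f,\qquad G_-=f_B(u')/\bar f,\\
&\text{LMP:}&&G_+=\tfrac12[1+f_A(u)-\bar f],\qquad G_-=\tfrac12[1+f_B(u')-\bar f],\\
&\text{LUP:}&&G_\pm=\tfrac12\{1\pm[f_A(u)-f_B(u')]\},\\
&\text{FP:}&&G_\pm=\{1+e^{\mp[f_A(u)-f_B(u')]}\}^{-1}.
\end{aligned}\tag{2}$$

The well-mixed rates and the action are defined by
$$g_\pm(x)=G_\pm(x,x,x,0),\qquad \mathcal T_\pm=\Phi g_\pm,\qquad S'=\ln(g_-/g_+).\tag{3}$$
We assume that $S'$ has exactly one zero $x^*$ in $[0,1]$, which is interior and simple, and we set $S(x^*)=0$. Anti-coordination games (ACG) have $S''(x^*)>0$, and coordination games (CG) have $S''(x^*)<0$.

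Let $R_i$ be the flip rate of vertex $i$, and $\Delta_ih$ the change of a function $h$ under that flip. The generator is $Lh=\sum_iR_i\Delta_ih$. On the complete graph with loops, $E=0$ and $n$ has generator
$$L_0H(n)=N\sum_\pm\mathcal T_\pm(x)[H(n\pm1)-H(n)].$$
This is the model of [1], whose times are $N$ times ours.

To measure errors, fix any $\gamma\in(0,1]$ such that
$$\gamma\,\Phi(x^*)S''(x^*)<2\quad\text{(ACG)},\qquad \gamma\,[e^{S'(0)}-1]<2\quad\text{(CG)}.\tag{4}$$
Such a $\gamma$ always exists, and one can often take $\gamma=1$. Define
$$\lambda=\max(\|E\|,k^{-1/2}),\quad \delta=\lambda^{1/(2-\gamma)},\quad\Lambda=\delta^\gamma,\quad \epsilon=\Lambda N/k,\quad \mathcal R=\epsilon\ln k,\tag{5}$$
where $\|E\|$ is the spectral norm. Then $N^{-1/2}\le\lambda\le\delta\le\Lambda\le\epsilon$ and $\delta^2=\lambda\Lambda$. Our formulas hold up to factors $e^{O(\mathcal R)}$, so they determine the prefactors whenever $\mathcal R\to0$.

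Throughout we assume $\lambda\le\lambda_0$, where the constant $\lambda_0>0$ is chosen last. Constants, including $C$ and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $G_\pm$, $\gamma$ and the compact sets in Theorem 1.

Section II treats ACG and Section III treats CG, each with general results followed by applications. Section IV concludes. The estimates on the generator are proved in the appendix.

## II. Anti-coordination games: metastability, fixation time and probabilities

### A. General treatment & results

We multiply a solution of the well-mixed backward equation by a factor that records the arrangement of the strategies. The idea of correcting a test function in this way comes from the perturbed test function method [12]. With $Y=\sum_iy_i^2$, the observables needed here are
$$X_1=Q-\Phi t_1,\qquad X_2=Y-\Phi t_2,\qquad X_3=\sum_i\xi_iy_i^2 .\tag{6}$$

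Fix a level $x_0\in[0,x^*)$; for CG we only use $x_0=0$. Let $p=S'$ on $[x_0,x^*]$ and $p=0$ elsewhere, and put
$$v=\mathcal T_+e^p-\mathcal T_-e^{-p},\qquad m=xg_+e^p+(1-x)g_-e^{-p}.$$
For a function $\Gamma(u,u',q)$ define, with all terms evaluated at $(x,x,0)$,
$$\begin{aligned}
\mathcal D_1\Gamma&=-\Gamma+(1-x)\Gamma_u-x\Gamma_{u'}+\Phi\Gamma_q,\\
\mathcal D_2\Gamma&=-x\Gamma_u+(1-x)\Gamma_{u'}+\tfrac12\Phi(\Gamma_{uu}+\Gamma_{u'u'}),\\
\mathcal D_3\Gamma&=-\Gamma_u-\Gamma_{u'}+\tfrac12(1-x)\Gamma_{uu}-\tfrac12x\Gamma_{u'u'}.
\end{aligned}\tag{7}$$
We apply these operators to
$$\Gamma^\vartheta=G_+\,[e^{p+2\vartheta(u'-x)}-1]+G_-\,[e^{-p-2\vartheta(u-x)}-1].\tag{8}$$
Set $\alpha_1=\mathcal D_1\Gamma^0$, $\alpha_r=\mathcal D_r\Gamma^{\theta_1(x)}$ for $r=2,3$, and $(\nu_1,\nu_2,\nu_3)=(2,2,3)$. The coefficients of the correction solve the triangular system of transport equations
$$v\theta_r'-\nu_rm\theta_r+\alpha_r=0\quad(r\le3),\qquad (v/\Phi)\sigma_r'+\alpha_r=0\quad(r\le2).\tag{9}$$
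On $[x_0,x^*]$ we take the solutions
$$\theta_r(x)=\int_0^{T}\alpha_r(x_t)\,e^{-\nu_r\int_0^tm(x_s)ds}\,dt,\qquad \sigma_r(x)=\int_x^{x^*}\frac{\alpha_r}{g_--g_+}\,dx'.\tag{10}$$
Here $x_t$ solves $\dot x_t=v(x_t)$ starting from $x$. The time $T$ is the hitting time of the level $x_0$ if $x_0>0$, and $T=\infty$ if $x_0=0$. We extend $\theta_r$ and $\sigma_r$ continuously, as constants, outside this interval. They then vanish for $x\ge x^*$. Finally, put
$$F=\sum_{r\le3}\theta_r(x)X_r+\sum_{r\le2}\sigma_r(x)t_r,\qquad \kappa_r(x_0)=\sigma_r(x_0),\qquad \mathcal K=\kappa_1t_1+\kappa_2t_2.\tag{11}$$
The functions $\kappa_r$ do not depend on the graph. In ACG, they are defined for levels above $x^*$ by exchanging $\mathsf A$ and $\mathsf B$.

Atypical arrangements will be controlled by
$$M=|Q|+Y+N\Phi/k\le3\lambda N\Phi,\qquad W=\Lambda\sqrt{1+Q^2}+K_0\Lambda Y+\sum_i|y_i|^3,\tag{12}$$
where $K_0\ge1$ is a large constant. Note that $\Lambda(M+N/k)\le W+2\epsilon$. In Appendix 1 we smooth the coefficients of $F$ on the scale $\delta$. The resulting function $\tilde F$ satisfies
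$$|\tilde F-F|\lesssim W+\epsilon,\qquad|\tilde F|\lesssim(x^*-x)_+^\gamma\,(M+N/k).\tag{13}$$

The next lemma, proved in the appendix, reduces the problem to one dimension. In ACG, let $x_0=n_0/N$ be zero or lie in a fixed compact subset of $(0,x^*)$, and put $n_\dagger=n_0$. In CG put $n_\dagger=N$. Let $s_*=\operatorname{sign}(n_\dagger-n)$.

**Lemma 1.** *Let $H(n)\ge0$ be positive for $0<n<N$. Suppose that for $0<n<N$, $n\ne n_\dagger$ and $s=\pm1$,*
$$-\frac C{\sqrt N}\le ss_*\left[\frac{H(n+s)}{H(n)}-e^{sp}\right]\le\frac C{\sqrt N}+\frac C{N\Phi}.\tag{14}$$
*Fix any sufficiently large $K$, and then any sufficiently small $\epsilon_0>0$. There is a function $U(n)=O(\mathcal R)$ such that, with $h^\pm=He^{\tilde F\pm KW\mp U}$, the following hold at nonabsorbing states.*

*(a) $Lh^-\ge(L_0H/H+\Lambda)h^-$ if $n\ne n_\dagger$.*

*(b) $Lh^+\le(L_0H/H)h^+$ if $n\ne n_\dagger$, unless $\epsilon>\epsilon_0$ and $x$ lies in the central zone $N(x-x^*)^2\le C\epsilon$.*

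*(c) $Lh^\pm/h^\pm=L_0H/H+O(\Lambda N)$.*

*(d) $Le^{2KW}\le(C\epsilon-W)e^{2KW}$.*

We record some consequences of the definitions. We have $h^\pm=He^{O(\Lambda N)}$, and the central zone lies within $\delta$ of $x^*$. By (13) we may choose $K$ so that
$$|\tilde F|\le K(W+\epsilon)\ \text{ if }x\ge x^*-\delta,\qquad |\tilde F-\mathcal K(x_0)|\le K(W+\epsilon)\ \text{ if }x=x_0.\tag{15}$$
If $\epsilon>\epsilon_0$, then $\ln N\lesssim\mathcal R$. This is immediate for $k\ge\sqrt N$, and otherwise $\epsilon\ge N^{1/4}$.

The well-mixed chain enters through the products
$$\Pi_n=\prod_{j=1}^ne^{S'(j/N)}=e^{N[S(x)-S(0)]+[S'(x)-S'(0)]/2+O(1/N)},\tag{16}$$
evaluated by the trapezoidal rule. On either side of $Nx^*$ they are monotone, and they change by a factor at least $e^{1/C}$ in any $\lceil\sqrt N\rceil$ steps. Summing over blocks of this length gives the following fact.

$(*)$ On an interval lying on one side of $Nx^*$, the probability distribution proportional to $\Pi_j$ has mean distance $O(\sqrt N)$ from its heaviest endpoint.

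Let $\tau$ be the mean fixation time and $\phi^A,\phi^B$ the fixation probabilities. We describe the metastable state by $\pi_n$, the expected time spent at level $n$ before fixation, divided by $\tau$.

**Theorem 1.** *Consider an ACG. Fix compact sets $\mathcal X\subset\{x:S(x)<\min[S(0),S(1)]\}$ and $\mathcal X'\subset(0,1)\setminus\{x^*\}$. For $z=0,1$ put*
$$J(z)=2\sinh\!\Big(\frac{|S'(z)|}2\Big)\,\mathcal T_+(x^*)\sqrt{\frac{NS''(x^*)}{2\pi}}\;e^{-NS(z)-\mathcal K(z)}.\tag{17}$$
*There is $\lambda_0>0$ such that, on every graph with $\lambda\le\lambda_0$ and from every configuration with frequency in $\mathcal X$,*
$$\tau=\frac{e^{O(\mathcal R)}}{J(0)+J(1)},\qquad\phi^B=\frac{J(0)\,e^{O(\mathcal R)}}{J(0)+J(1)},\qquad\phi^A=\frac{J(1)\,e^{O(\mathcal R)}}{J(0)+J(1)}.\tag{18}$$
*Moreover, for $x=n/N\in\mathcal X'$,*
$$\pi_n=\mathcal T_+(x^*)\sqrt{\frac{S''(x^*)}{2\pi N\,\mathcal T_+(x)\mathcal T_-(x)}}\;e^{-NS(x)-\mathcal K(x)+O(\mathcal R)}.\tag{19}$$

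When $E=0$ we have $\mathcal K=0$ and $\mathcal R\to0$, and these are the formulas of [1]. The inverse fluxes denoted there by $\tau^A$ and $\tau^B$ correspond to $\tau/\phi^A$ and $\tau/\phi^B$.

*Proof.* By symmetry, it suffices to prove $\phi^B/\tau=J(0)e^{O(\mathcal R)}$, and (19) at levels $x_0<x^*$.

*Step 1: the function $H$.* For $0<n<N$ let $\mu_n=[N\mathcal T_+(x)\Pi_n]^{-1}$, and let $Z=\sum\mu_n$. Put $n^*=\lfloor Nx^*\rfloor$ and $I=(n^*,n^*+\sqrt N]$. Let $\psi$ be the multiple of $1_I$ with $\sum\psi_n\mu_n=Z$. It is bounded by (16). Define
$$D_n=\Pi_n\sum_{n<j<N}\psi_j\mu_j,\qquad H(n)=1+\sum_{\max(n,n_0)\le j<N}D_j .$$
Then $L_0H=\psi$, except that $L_0H(n_0)=-Z/\mu_{n_0}$ when $n_0>0$.

For $n\ge n^*$ we have $D_n\lesssim N^{-1/2}$ and $H(n)\asymp1$. For $n\le n^*$ we have $D_n=Z\Pi_n\asymp N^{-1/2}e^{NS(x)}$. If $n_0<n\le n^*$, it follows that $H(n)\gtrsim1+\sqrt N|p|$, and that
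$$H(n-1)=H(n^*)+\sum_{j=n}^{n^*}e^{-S'(j/N)}D_j,\qquad H(n)=H(n^*+1)+\sum_{j=n}^{n^*}D_j .$$
By $(*)$, $H(n-1)/H(n)=e^{-p}+O(N^{-1/2})$. Together with its reciprocal, this verifies (14).

Laplace's method and (16) now evaluate $Z$. With relative error $O(N^{-1/2})$, the ratio $\mu_n/Z$ equals (19) without the terms $\mathcal K$ and $O(\mathcal R)$. When $n_0=0$, to the same accuracy,
$$1/H(0)=[1-H(1)/H(0)]/Z\simeq J(0)e^{\mathcal K(0)}.$$

*Step 2: rough bounds.* Let $\langle h\rangle$ be the expected time integral of $h$ up to fixation, divided by $\tau$. For the initial configuration $\eta$, Dynkin's formula reads
$$\tau\langle Lh\rangle=\phi^Bh(\mathbf 0)+\phi^Ah(\mathbf 1)-h(\eta).\tag{20}$$
Take $n_0=0$. By (b) and (c), $Lh^+\le e^{C\Lambda N}$ everywhere. Hence
$$\phi^B\le e^{C\Lambda N-NS(0)}\big(\tau+e^{N\max_{\mathcal X}S}\big).$$
Adding the corresponding bound on $\phi^A$ and using $\phi^A+\phi^B=1$, we find
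$$\tau\ge e^{N\min[S(0),S(1)]-C\Lambda N},\qquad\phi^B/\tau\le e^{-NS(0)+C\Lambda N}.\tag{21}$$
Call a quantity *negligible* if it is $O(e^{-N/C})$. It stays negligible after multiplication by $e^{O(\Lambda N)}$, and it is smaller than $\epsilon$. By (21), $h^\pm(\eta)/\tau$ and $h^\pm(\mathbf 1)/\tau$ are negligible for every choice of $n_0$.

For $n_0=0$, (a), (20) and (21) also give $\langle H\rangle\le e^{C\Lambda N}$. Therefore $\pi_n$ is negligible at the levels of $\mathcal X'$ below $x^*$.

*Step 3: time averages.* By (d) and (20), $\langle We^{2KW}\rangle\le C\epsilon\langle e^{2KW}\rangle$. Jensen's inequality for $t\ln t$ gives
$$\langle e^{2KW}\rangle\le e^{C\epsilon},\qquad\langle W\rangle\le C\epsilon.\tag{22}$$
Next solve $L_0\chi=1-\psi$ by setting $\chi(N)=0$ and
$$\chi(n)-\chi(n+1)=\Pi_n\sum_{j>n}(1-\psi_j)\mu_j=-\Pi_n\sum_{j\le n}(1-\psi_j)\mu_j .$$
Use whichever sum runs away from $n^*$. In that sum $\Pi_n/\Pi_j\lesssim e^{-(n-j)^2/(CN)}$, and the decay is geometric when $x$ is bounded away from $x^*$. The increments of $\chi$ are thus $O(N^{-1/2}+1/(N\Phi))$.

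The total rates of $n\to n\pm1$ on the graph are $N\mathcal T_\pm+O(M)$, by (A2) below. Hence $L\chi=1-\psi+O(W+\epsilon)$, and (20) and (22) give
$$\langle\psi\rangle=1+O(\epsilon).\tag{23}$$

*Step 4: the flux.* We claim that
$$\langle1_{n\ne n_0}Lh^+\rangle\le e^{C\mathcal R},\qquad\langle1_{n\ne n_0}Lh^-\rangle\ge e^{-C\mathcal R}.\tag{24}$$
Suppose first that $\epsilon\le\epsilon_0$. Since $\tilde F=0$ on $I$, for $n\ne n_0$ we have $Lh^+\le\psi e^{KW+C\mathcal R}$ and $Lh^-\ge\psi e^{-KW-C\mathcal R}$. By (22) and (23), $\langle\psi e^{\pm KW}\rangle=1+O(\epsilon)$. This proves (24) if $\epsilon_0$ is small.

Now let $\epsilon>\epsilon_0$, so that powers of $N$ are absorbed in $e^{C\mathcal R}$. For $n\ne n_0$, $Lh^+$ is nonpositive outside $I$ and the central zone. On those sets, (c) and (15) bound it by $e^{2KW+C\mathcal R}$. The first inequality follows from (22).

For the second, put $t=(x^*-x)_+$. Then $H\gtrsim N^{-1/2}e^{Nt^2/C}$. If $t\ge C'\delta$ with $C'$ large, the bound $|\tilde F|\lesssim t^\gamma\lambda N$ from (13) is smaller than this exponent. Otherwise $|\tilde F|\lesssim W+\epsilon$. Thus $h^-\ge e^{-C(W+\mathcal R)}$ everywhere. By Step 2, (22) and Markov's inequality, the set $\{n\ne n_0,\ W\le C\epsilon\}$ has weight at least $1/2$. Now (a) gives the claim.

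*Step 5: conclusion.* For $n_0=0$, (15) gives $h^\pm(\mathbf 0)=e^{O(\mathcal R)}/J(0)$. Inserting (24) in (20) yields $\phi^B/\tau=J(0)e^{O(\mathcal R)}$.

For $x_0\in\mathcal X'$, (21) shows that $\phi^Bh^\pm(\mathbf 0)/\tau$ is negligible, and hence so is $\langle Lh^\pm\rangle$. At level $n_0$ we have $-L_0H/H\asymp N$. There, (c) and (15) give
$$-Lh^+\ge\frac Z{\mu_{n_0}}e^{\mathcal K(x_0)-C\mathcal R},\qquad-Lh^-\le\frac Z{\mu_{n_0}}e^{\mathcal K(x_0)+C\mathcal R}.$$
With (24), these imply $\pi_{n_0}=(\mu_{n_0}/Z)e^{-\mathcal K(x_0)+O(\mathcal R)}$, which is (19). ∎

### B. Applications

Only $\theta_1$ is needed to compute $\mathcal K$. With $\Omega=G_+/g_+-G_-/g_-$, Eqs. (7) and (8) give, on $[x_0,x^*]$,
$$\begin{aligned}
\alpha_1&=(g_--g_+)\mathcal D_1\Omega,\\
\alpha_2&=(g_--g_+)\mathcal D_2\Omega+2\Phi(g_++g_-)\theta_1^2\\
&\quad+2\theta_1\big[xg_++(1-x)g_-+\Phi(g_-\partial_{u'}\ln G_+-g_+\partial_u\ln G_-)\big].
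\end{aligned}\tag{25}$$

#### 1. Frequency-dependent Moran process

For positive fitnesses,
$$\Phi(x^*)S''(x^*)=(1-x^*)\,\frac{f_A(0)-f_B(0)}{f_A(x^*)}<1,$$
so $\gamma=1$ is always allowed. The factor $\bar f$ cancels from (9). Put $\beta_A=f_A'/f_A$ and $\beta_B=f_B'/f_B$. Then $\theta_1$ solves
$$\Phi(f_B-f_A)\theta_1'=2[xf_B+(1-x)f_A]\theta_1-(f_B-f_A)[(1-x)\beta_A+x\beta_B],$$
and
$$\kappa_1=\int_{x_0}^{x^*}[(1-x)\beta_A+x\beta_B]\,dx,$$
$$\kappa_2=\int_{x_0}^{x^*}\left\{\frac{2\theta_1[xf_A+(1-x)f_B+\Phi\theta_1(f_A+f_B)]}{f_B-f_A}-x\beta_A-(1-x)\beta_B\right\}dx .$$

Suppose that $\lambda=O(k^{-1/2})$. This holds for nonbipartite Ramanujan graphs. It also holds with probability tending to one for uniformly random $k$-regular graphs with $3\le k\le N/2$ [13]. Then $\mathcal R=O(Nk^{-3/2}\ln k)$, so (18) and (19) are asymptotic equivalences when $k\gg(N\ln N)^{2/3}$. For all sufficiently large degrees, including degrees fixed as $N\to\infty$,
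$$\frac{\ln\tau}N=\min_{z=0,1}\left[S(z)+\frac{\kappa_2(z)}k\right]+O\!\left(\frac{\ln k}{k^{3/2}}+\frac{\ln N}N\right).\tag{26}$$

#### 2. Linear Moran, local update and Fermi processes

Here $\Phi(x^*)S''(x^*)$ equals $w(b-d)(1-x^*)$ for the LMP and FP, and twice that for the LUP. If $w(b-d)\le1$, we may again take $\gamma=1$. The same degree range and Eq. (26) then apply, with $\kappa_r$ given by (10) and (25).

#### 3. Sign of the correction

Take $x_0=0$ and let $w$ be small. The function $\theta_1-\alpha_1/(2m)$ solves the first equation in (9) with source $v(\alpha_1/2m)'=O(w^3|x-x^*|)$. Since $|x_t-x^*|\le e^{Cwt}|x-x^*|$, this function is itself $O(w^3|x-x^*|)$. By (25),
$$\frac{\alpha_2}{g_--g_+}=(\mathcal D_1+\mathcal D_2)\Omega+O(w^2)=w(a-b-c+d)(1-2x)+O(w^2)$$
for the fMP, LMP and FP. The leading term is doubled for the LUP. With the same convention,
$$\kappa_2(0)=w(a-b-c+d)\,x^*(1-x^*)+O(w^2),\tag{27}$$
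and $\kappa_2(1)$ has the same expansion.

In ACG both are therefore negative for small fixed $w$, and lowering the degree shortens coexistence. For such $w$, along loopless graphs with $\mathcal R\to0$, the mean fixation time is asymptotic to that of the loopless complete graph if and only if $k/N\to1$.

## III. Coordination games: fixation probability

### A. General treatment & results

In CG the outcome depends on the initial state. The well-mixed fixation probability is $\phi_n^0=\sum_{j<n}\Pi_j/\sum_{j<N}\Pi_j$. By (16) and Laplace's method,
$$\phi^0_n=\big[1+O(N^{-1/2})\big]\sqrt{\frac{|S''(x^*)|}{2\pi N}}\sum_{j=0}^{n-1}e^{NS(j/N)+S'(j/N)/2},\tag{28}$$
which is the expression found in [1]. We use $F$ and $\mathcal K(0)$ from (11), with $x_0=0$.

**Theorem 2.** *Consider a CG. There is $\lambda_0>0$ such that, on every graph with $\lambda\le\lambda_0$ and for every configuration $\eta$ with $n\ge1$,*
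$$\phi^A(\eta)=\phi_n^0\,e^{F(\eta)+O(W(\eta)+\mathcal R)}.\tag{29}$$
*In particular, wherever the $n$ mutants are placed,*
$$\phi^A(\eta)=\phi_n^0\,e^{\mathcal K(0)+O(\lambda n+\mathcal R)}.\tag{30}$$

*Proof.* Take $H(n)=\phi_n^0$, so that $L_0H=0$. For $1\le n\le Nx^*$, the products $\Pi_j$ with $j\le n$ are increasing, and $(*)$ gives
$$\frac{H(n+1)}{H(n)}=\frac{1+\sum_{j<n}\Pi_je^{S'((j+1)/N)}}{\sum_{j<n}\Pi_j}=e^p+O(N^{-1/2})+\vartheta_n,\qquad0\le\vartheta_n\le\frac1n .$$
For $n>Nx^*$, $H\asymp1$ and its increments are $O(N^{-1/2})$. These estimates, their reciprocals and $H(0)=0$ verify (14).

By Lemma 1(a), $h^-$ is a submartingale along the process. Since $h^-(\mathbf 0)=0$ and $h^-(\mathbf 1)=e^{O(\mathcal R)}$, optional stopping gives $\phi^A\ge h^-(\eta)e^{-C\mathcal R}$. If $\epsilon\le\epsilon_0$, part (b) likewise gives $\phi^A\le h^+(\eta)e^{C\mathcal R}$.

If $\epsilon>\epsilon_0$, stop at extinction or as soon as $x$ is at least the left endpoint of the central zone, possibly at time zero. Until then $h^+$ is a supermartingale. In the second case $H\ge e^{-C\mathcal R}$ at the stopping time, so $h^+\ge e^{-C\mathcal R}$ by (15). Fixation of $\mathsf A$ requires this case, and the same upper bound follows.

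With (13), this proves (29). For (30), use $|X_r|\lesssim\lambda n$, $W\lesssim\Lambda+\lambda n$ and $|\sigma_r(x)-\sigma_r(0)|\lesssim x$. ∎

### B. Applications

For a single mutant, (28) and (30) give
$$\phi^A=\sqrt{\frac{|S''(x^*)|\,g_-(0)}{2\pi N\,g_+(0)}}\;e^{NS(0)+\mathcal K(0)+O(\mathcal R)}.\tag{31}$$
The expressions for $\kappa_r$ in Section II.B remain valid. One may take $\gamma=1$ when $g_-(0)<3g_+(0)$. This means $f_B(0)<3f_A(0)$ for the fMP and $w(d-b)<\ln3$ for the FP. Stronger selection is covered by a smaller $\gamma$.

The expansion (27) also remains valid, and is now positive for small $w$. The graph then helps the mutant by the factor $e^{\kappa_2(0)(N/k-1)}$, up to the error $e^{O(\mathcal R)}$ and the term $\kappa_1t_1$.

## IV. Summary and Conclusion

We have proved finite-selection fixation asymptotics for the dynamics (1) on regular graphs with $\lambda\le\lambda_0$. They contain the well-mixed formulas of [1] as the case $E=0$. In Theorem 1 and Eq. (31), the graph enters to the stated accuracy only through $\operatorname{tr}E$ and $\operatorname{tr}E^2$. The coefficients of these traces are explicit one-dimensional integrals.

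The prefactors are determined when $\mathcal R\to0$. At bounded degree we obtain an expansion of the exponential rate, but no prefactor. Irregular graphs and death–birth updating are not covered.

## Appendix: proof of Lemma 1

### 1. Regularity and smoothing

Suppose that $\alpha_r$ is $\gamma$-Hölder on $[x_0,x^*]$ and vanishes at $x^*$. This is true for $r=1$, and follows for $r=2,3$ once $\theta_1$ has been treated. By (10), $\theta_r$ is bounded and $\theta_r(x^*)=0$.

Let $z\in\{0,x^*\}$ be a zero of $v$ in this interval. It is simple, and either $v'(z)<0$ or (4) applies. In both cases $\gamma v'(z)<2m(z)$. Near $z$, therefore,
$$(\nu_rm-v\partial_x)|x-z|^\gamma\gtrsim|x-z|^\gamma,\qquad(\nu_rm-v\partial_x)[\theta_r-\theta_r(z)]=O(|x-z|^\gamma).$$
For large $C$, consider $C|x-z|^\gamma\pm[\theta_r-\theta_r(z)]$ along the flow, multiplied by $e^{-\nu_r\int m}$. It is nonincreasing while the flow stays near $z$. It is nonnegative at the exit from that neighborhood, and tends to zero if there is no exit. Hence $|\theta_r-\theta_r(z)|\lesssim|x-z|^\gamma$.

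Equation (9) now bounds $\theta_r'$ and $\sigma_r'$ by $C|x-z|^{\gamma-1}$ near $z$. So $\theta_r$ and $\sigma_r$ are absolutely continuous and $\gamma$-Hölder, uniformly in the allowed $x_0$.

Let $\varphi$ be a smooth probability density supported in $(0,1)$. For each coefficient $f$, extended by zero beyond $x^*$, set $\tilde f(x)=\int f(x+\delta t)\varphi(t)dt$ if $x\ge x_0$, and $\tilde f(x)=\tilde f(x_0)$ otherwise. Then
$$|\tilde f-f|\lesssim\Lambda,\qquad|\tilde f|\lesssim(x^*-x)_+^\gamma,\qquad|\tilde f'|\lesssim\Lambda/\delta,\qquad|\tilde f''|\lesssim1/\lambda,\tag{A1}$$
with derivatives taken on either side of $x_0$. This gives (13).

For a Lipschitz function $A$ and $x_0\le x\le x^*$, integration by parts gives
$$A\tilde f'-\widetilde{Af'}=-\frac1\delta\int[f(x+\delta t)-f(x)]\,\partial_t\{[A(x)-A(x+\delta t)]\varphi(t)\}\,dt=O(\Lambda).$$
Taking $A=v$ and $A=v/\Phi$ shows that the smoothed coefficients satisfy (9) up to $O(\Lambda)$. The same holds outside $[x_0,x^*]$, where they are constant, $\alpha_r=0$ and $\tilde\theta_r=O(\Lambda)$.

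### 2. Expansion of the generator

Products of vectors are taken coordinatewise. Put
$$s_i=1-2\eta_i,\quad Y_+=Y+N\Phi/k,\quad\zeta=\delta+1/(N\Phi),\quad\mathcal E=\Lambda(1+M)+\|y\|_3^3 .$$
We use $R_i\lesssim1$, $\sum_iR_i\lesssim N\Phi$, $|y_i|\le1$, $|X_r|\le M$ and $\zeta M\lesssim\mathcal E$. We also use $|E_{ij}|\le1/k$ and $\sum_j|E_{ij}|\le2$.

*Sums over edges.* Write $\Sigma[\cdot]=\sum_{ij}P_{ij}\eta_i(1-\eta_j)[\cdot]$, $Y_A=xY+X_3$ and $Y_B=Y-Y_A$. Summing first over one index gives
$$\Sigma[1]=N\Phi-Q,\qquad\Sigma[y_i]=(1-x)Q-Y_A,\qquad\Sigma[y_j]=-xQ+Y_B .$$
Up to $O(\|y\|_3^3)$, we have $\Sigma[y_i^2]=(1-x)Y_A$ and $\Sigma[y_j^2]=xY_B$. Also $\Sigma[y_iy_j]=-Q^2/N+O(\lambda Y)$. Since $|q|\le\lambda$, Taylor's formula yields, for $\Gamma$ bounded in $C^3$,
$$\Sigma[\Gamma(u_i,u_j,q)]=N\Phi\,\Gamma(x,x,0)+Q\,\mathcal D_1\Gamma+Y\mathcal D_2\Gamma+X_3\mathcal D_3\Gamma+O(\lambda M+\|y\|_3^3).\tag{A2}$$

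Now consider a nonabsorbing state with $x\ne x_0$, and numbers $\rho_\pm=e^{\pm p}+O(\zeta)$ with $\rho_\pm\ge0$. We shall prove that
$$\sum_iR_i\big(\rho_{s_i}e^{\Delta_i\tilde F}-1\big)=N\sum_\pm\mathcal T_\pm(\rho_\pm-1)+O(\mathcal E).\tag{A3}$$

*Increments.* A flip at $i$ adds $s_iE_{\cdot i}$ to $y$. Regularity gives $E_{ii}=t_1/N$, $(E^2)_{ii}=t_2/N$ and $\sum_jE_{ij}^2\xi_j=(1/k-2/N)y_i$. Consequently,
$$\begin{aligned}
s_i\Delta_iX_1&=2y_i-2\xi_it_1/N+O(k^{-2}),\\
s_i\Delta_iX_2&=2(Ey)_i-2\xi_it_2/N+O(k^{-2}),\\
s_i\Delta_iX_3&=2(E(\xi y))_i+y_i^2-Y/N+O\big((|y_i|+|(Ey)_i|+k^{-1})/k\big).
\end{aligned}$$
These increments are bounded, and $\sum_iR_i(\Delta_iX_r)^2\lesssim Y_+$. It follows that
$$\Delta_i\tilde F=s_i(B+2\tilde\theta_1y_i+\beta_i)+e_i,$$
where
$$B=\frac1N\Big(\sum_r\tilde\theta_r'X_r+\sum_r\tilde\sigma_r't_r\Big),$$
$$\beta=-\frac2N(\tilde\theta_1t_1+\tilde\theta_2t_2)\xi+2E(\tilde\theta_2y+\tilde\theta_3\xi y)+\tilde\theta_3\Big(y^2-\frac YN\mathbf 1\Big).$$
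By (A1), the remainder obeys
$$|e_i|\lesssim\frac{|y_i|+|(Ey)_i|+k^{-1}}k+\frac\Lambda{\delta N}\sum_r|\Delta_iX_r|+\frac{M+N/k}{\lambda N^2}.$$
Each term is bounded. Summed against $R_i$, they are $O(\lambda Y_+)$, $O(\Lambda\sqrt{Y_+})$ and $O(\lambda M)$ respectively, by Cauchy–Schwarz and $N\lambda^2\ge1$. Hence $\sum_iR_i|e_i|\lesssim\mathcal E$.

The vector $\beta$ has bounded entries and zero sum. Its first two terms have $\ell^2$ norm $O(\lambda\sqrt{Y_+})$. Its last term has $\ell^{3/2}$ norm $O(\|y\|_3^2)$ and squared $\ell^2$ norm $O(\|y\|_3^3)$. Therefore $\sum_i(|y_i\beta_i|+\beta_i^2)\lesssim\mathcal E$.

Finally, $N\Phi|B|\lesssim\Lambda M/\delta$, so $|B|\lesssim\delta$ and $N\Phi|B|\zeta\lesssim\mathcal E$. Put $\rho'_\pm=\rho_\pm e^{\pm B}=e^{\pm p}+O(\zeta)$ and $R_i'=R_i\rho'_{s_i}$. The left side of (A3) equals
$$\sum_iR_i\big(\rho'_{s_i}e^{2\tilde\theta_1s_iy_i}-1\big)+\sum_iR'_is_i\beta_i+O(\mathcal E).\tag{A4}$$

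*The first sum.* Apply (A2). In the coefficients of $Q$, $Y$ and $X_3$, replacing $\rho'_\pm$ by $e^{\pm p}$ and $\tilde\theta_1$ by $\theta_1$ costs $O((\zeta+\Lambda)M)=O(\mathcal E)$. Since $\mathcal D_1\Gamma^{\theta_1}=\alpha_1-2m\theta_1$, the sum is
$$N\sum_\pm\mathcal T_\pm(\rho_\pm-1)+NvB+(\alpha_1-2m\tilde\theta_1)Q+\alpha_2Y+\alpha_3X_3+O(\mathcal E).$$

*The second sum.* From (1),
$$s_iR_i'=\text{const}-m'\xi_i+\varrho_i,\qquad m'=xg_+\rho'_++(1-x)g_-\rho'_-=m+O(\zeta),\tag{A5}$$
where the constant does not depend on $i$, and $|\varrho_i|\lesssim|y_i|+(P|y|)_i+\|y\|_1/N$. Thus $\|\varrho\|_2\lesssim\|y\|_2$ and $\|\varrho\|_3\lesssim\|y\|_3$. The second sum is therefore
$$-m'\xi\cdot\beta+O(\mathcal E)=2m\tilde\theta_1\Phi t_1-2m\tilde\theta_2X_2-3m\tilde\theta_3X_3+O(\mathcal E).$$

Adding the two sums, the difference between (A4) and $N\sum_\pm\mathcal T_\pm(\rho_\pm-1)$ is
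$$\sum_{r\le3}(v\tilde\theta_r'-\nu_rm\tilde\theta_r+\alpha_r)X_r+\sum_{r\le2}(v\tilde\sigma_r'+\Phi\alpha_r)t_r+O(\mathcal E).$$
By Appendix 1, both displayed sums are $O(\Lambda M)$. This proves (A3).

### 3. Control of atypical arrangements

Write $W=W_1+K_0W_2+W_3$, with $W_1=\Lambda\sqrt{1+Q^2}$, $W_2=\Lambda Y$ and $W_3=\|y\|_3^3$. Put $\omega=\Lambda(1+N\Phi/k)\le2\epsilon$. Then $\mathcal E\le W+\omega$.

Let $|E|$ be the matrix with entries $|E_{ij}|$, whose norm is at most $2$. We have
$$\Delta_iQ=2s_iy_i+O(1/k),\qquad\Delta_iY=2s_i(Ey)_i+O(1/k),$$
$$\Delta_iW_3=3s_i(E(y|y|))_i+O\big(k^{-1}(|E||y|)_i+k^{-2}\big).$$
All increments of the $W_j$ are thus bounded, and
$$\sum_iR_i(\Delta_iW_j)^2\lesssim\Lambda^2Y_+\quad(j=1,3),\qquad\sum_iR_i(\Delta_iW_2)^2\lesssim\lambda^2\Lambda^2Y_+.\tag{A6}$$
Let $L'$ be the generator with rates $R_i'$. Use (A5), together with $Q^2/\sqrt{1+Q^2}\ge\sqrt{1+Q^2}-1$ and the boundedness of the first two derivatives of $\sqrt{1+Q^2}$. This gives
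$$L'W_1\le-2m'W_1+C(W_2+\omega),\qquad L'W_2\le-2m'W_2+C(\lambda W_2+\omega),$$
$$L'W_3\le-3m'W_3+C\lambda Y_+ .$$
Since $\zeta W_j\le\delta W_j+C\omega$, replacing $m'$ by $m$ costs $O(\Lambda\mathcal E+\omega)$.

Now let $\hat L$ have rates $\hat R_i=R_i\rho_{s_i}e^{\Delta_i\tilde F}$. We have $|\hat R_i-R_i'|\lesssim R_i|\Delta_i\tilde F-s_iB|$ and $\sum_iR_i(\Delta_i\tilde F-s_iB)^2\lesssim Y_++\mathcal E$. Cauchy–Schwarz and (A6) give
$$\hat L(W_1+W_3)\le-2m(W_1+W_3)+C(W_2+\omega+\Lambda\mathcal E),$$
$$\hat LW_2\le-2mW_2+C(\omega+\Lambda\mathcal E).$$
The function $m$ is bounded below. Choosing $K_0$ large, we obtain $\hat LW\le-mW+C\omega$. By (A6),
$$\pm\sum_i\hat R_i\big(e^{\pm K\Delta_iW}-1\big)\le-KmW+CK\omega+C_K\Lambda\mathcal E.$$
The same computation with $p=0$, $\rho_\pm=1$, $\tilde F=0$ and $2K$ in place of $K$ proves (d). Combining the last inequality with (A3), for large $K$ we get
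$$\pm\Big\{\sum_iR_i\big(\rho_{s_i}e^{\Delta_i(\tilde F\pm KW)}-1\big)-N\sum_{s=\pm}\mathcal T_s(\rho_s-1)\Big\}\le C_K\omega.\tag{A7}$$

### 4. Compensation of the remaining error

The error $\omega$ depends only on $n$, and we cancel it with $U$. Put $\ell=\sqrt{(1+\epsilon)/N}\le2\lambda$ and $z=s_*(x-x^*)/\ell$. For large constants $K_1$ and $K_2\ge2K_1$, define $U(n_\dagger)=0$ and, for $n\ne n_\dagger$,
$$U(n+s_*)-U(n)=V_n=K_2\Lambda\Big(\frac1k+\frac1{N\Phi+K_1}\Big)\frac{e^{K_1(\pi/2+\arctan z)}}{\ell\sqrt{1+z^2}} .$$
Since $\ell\ge k^{-3/4}$,
$$\sum_nV_n\lesssim\epsilon\ln(1/\ell)+\Lambda\ln N\lesssim\mathcal R .$$
For $0<n<N$, treating a fixed neighborhood of $x^*$ and its complement separately gives
$$\frac{K_2\,\ell\,\epsilon}{(1+\epsilon)(1+z^2)}\le V_n\le C_*\Big(\frac{\ell\epsilon}{1+\epsilon}+\frac{\Lambda\ell|z|}{N\Phi}\Big),\tag{A8}$$
where $C_*$ depends on $K_1$ and $K_2$. As $\ell\epsilon/(1+\epsilon)\le\lambda\sqrt\Lambda$, we have $V_n=O(\Lambda)$, and $V_n\le\zeta$ once $\lambda_0$ is small.

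One step toward $n_\dagger$ increases $z$ by $\ell/(1+\epsilon)$. Hence
$$\ln\frac{V_n}{V_{n-s_*}}\ge\frac\ell{1+\epsilon}\Big[\frac{K_1}{3(1+z^2)}-\frac12\Big]-\frac2{N\Phi+K_1}.\tag{A9}$$
In particular $V_{n-s_*}\le e^2V_n$. Thus (A7) applies to the neighbor ratios of $He^{\mp U}$, with $C_K$ independent of $K_1$ and $K_2$.

Let $r_\to=N\mathcal T_{s_*}H(n+s_*)/H(n)$, and define $r_\leftarrow$ in the same way with $-s_*$. By (14),
$$r_\to\asymp N\Phi,\qquad r_\leftarrow/r_\to\le e^{-|S'|}+CN^{-1/2}\le e^{-\ell|z|/C+C\ell}.$$
For large $K_1$, the last term of (A9) is at most half of $\ell|z|/C$, plus $O(1/N)$. Once $K_1\ell\le1$, it follows that
$$A_n:=1-\frac{r_\leftarrow V_{n-s_*}}{r_\to V_n}\ge\frac\ell C\Big[|z|+\frac{K_1}{(1+\epsilon)(1+z^2)}\Big]-C\ell,\tag{A10}$$
with $C$ independent of $K_1$ and $K_2$. Elementary bounds on the exponential give
$$\frac{L_0(He^U)}{He^U}-\frac{L_0H}H\ge r_\to V_n\Big(A_n+\frac{V_n}2\Big),$$
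$$\frac{L_0(He^{-U})}{He^{-U}}-\frac{L_0H}H\le-r_\to V_n(A_n-CV_n).$$

Fix $K_1$ large. By (A8) and (A10), $A_n+V_n/2\ge\ell\sqrt{1+z^2}/C$ for all $z$. The same lower bound holds for $A_n-CV_n$ if $\epsilon\le\epsilon_0$ with $C_*\epsilon_0$ small. It also holds for any $\epsilon$ if $|z|$ exceeds a large constant depending on $C_*$. When $\epsilon>\epsilon_0$, the excluded values of $z$ lie in a central zone as in (b). Finally,
$$r_\to V_n\,\ell\sqrt{1+z^2}\ge K_2\,\omega/(CK_1).$$
Choose $K_2$ so that both changes of $L_0H/H$ have size at least $(C_K+1)\omega$. Since $\omega\ge\Lambda$, (A7) gives (a) and (b).

For (c), all neighbor ratios of $H$ are bounded by (14), including those at $n_\dagger$. The Lipschitz bound in (A1), the increments of $X_r$, (A6) and $V_n=O(\Lambda)$ show that the increments of $\tilde F\pm KW\mp U$ are bounded, and that
$$\sum_iR_i\,|\Delta_i(\tilde F\pm KW\mp U)|\lesssim\Lambda N$$
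at every nonabsorbing state. By (A2), the total rates are $N\mathcal T_\pm+O(\lambda N)$. This proves (c) and completes the proof of Lemma 1. ∎
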